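# The Safe Stepsize of the Gradient Tracking Can Collapse With the Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Control-theoretic analyses of the Gradient Tracking are often carried out for a scalar decision variable. We show that this reduction does not, in general, preserve the largest safe stepsize. Consider convex local costs with 1-Lipschitz gradients and a strongly convex sum. For every small $\delta>0$, we give weights on a directed ring of three agents such that every scalar problem is solved with every stepsize up to $2-3\delta$, while one fixed planar quadratic problem causes divergence for every stepsize above $96\delta$. For the same class of costs and every $d$, we construct networks on which the safe stepsize drops by an arbitrarily large factor between dimensions $d$ and $d+1$. Finally, for convex quadratic costs and $N$ agents, the safe stepsize stops changing at a dimension $O(\sqrt N)$, and this order is attained with doubly stochastic weights.**

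***Index Terms*—Gradient Tracking, Integral Control, Directed Networks, Distributed Optimization**

## I. Introduction

A slow integrator in a scalar loop only needs the static gain to have the right sign. In a multivariable loop the static gain is a matrix, and a cascade of positive definite gains can rotate the error enough to destabilize the loop. Notarnicola, Bin, Marconi and Notarstefano [1] showed that the Gradient Tracking embeds an integral action, and they proved exponential stability for stepsizes below a threshold. They work with a scalar decision variable and observe that their arguments extend to vectors through Kronecker products.

That extension is correct for their sufficient condition. This article asks whether it survives when the threshold is improved to the best possible one. We obtain three answers.

1. For convex local costs it fails by an arbitrarily large factor, already with three agents (Theorem 3.1). The scalar threshold can be nearly that of centralized gradient descent while the planar one is nearly zero. The unstable mode is one of the integrators identified in [1].
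2. No other fixed dimension can replace $d=1$. For convex local costs, the ratio between the thresholds in dimensions $d$ and $d+1$ is unbounded over networks (Theorem 4.1). A strict drop also occurs with doubly stochastic weights, including under the exact assumptions of [1], which allow nonconvex local costs (Theorem 4.2).
3. For convex quadratic costs on networks of at most $N$ agents, the smallest dimension that can be assumed without loss of generality is $\Theta(\sqrt N)$ (Corollary 4.4).

In all our separations, convergence in the lower dimension is proved for all costs of the class, quadratic or not. Failure in the higher dimension occurs for quadratics.

*Related Literature:* Gradient Tracking algorithms were developed in [3]–[5], and with row and column stochastic weights in [6], [7]. The coordinates used here come from [2]. The scalar reduction also appears in [8], [9]. It is lossless for the matrix inequalities of [10], [11], but these are sufficient conditions for convergence. Exact worst-case rates for two variants of the algorithm were recently given in [12], and stepsizes for quadratic costs are studied in [13]. We are not aware of an earlier proof that the stepsize threshold of the Gradient Tracking depends on the dimension.

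The closest results concern other systems. Zhao [14] proves a strict gap between the one- and two-dimensional worst cases of gradient descent with relative errors. In robust control, the structured singular value can lie below its scaled upper bound [15], by an unbounded factor as the number of blocks grows [16]. Those results concern arbitrary matrices and linear uncertainty, whereas our loop is built from stochastic matrices and closed by nonlinear gradients.

We borrow ideas from low-gain integral control [17], products of positive definite matrices [18], rank reduction [19], [20], the Welch bound [21], and Lyapunov norms for linear inclusions [22].

*Organization:* Section II defines the thresholds. Section III treats the three-agent ring, and Section IV treats higher dimensions.

## II. The Gradient Tracking and Its Thresholds

### A. The Algorithm

A network of $N$ agents minimizes $f:=\sum_{i=1}^N f_i$ over $\mathbb R^d$, where $f_i$ is known to agent $i$.

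*Assumption 2.1:* Each $\nabla f_i$ is 1-Lipschitz, and $f$ is strongly convex.

*Assumption 2.2:* Each $f_i$ is convex.

Assumption 2.1 is the setting of [1] with a normalized Lipschitz constant. The minimizer of $f$ is denoted by $\mathrm x_\star$.

A row stochastic matrix $R$ and a column stochastic matrix $C$ are *admissible* if they have positive diagonals and their common sparsity pattern is a strongly connected graph. Then $1$ is a simple eigenvalue of both, and all other eigenvalues lie in the open unit disk.

We stack the agents' vectors $x_i$ as the rows of an $N\times d$ matrix $x$. We write $\nabla\mathbf F(x)$ for the matrix with rows $\nabla f_i(x_i)$, and $|\cdot|$ for the Frobenius norm. The algorithm is

$$x_{k+1}=Rx_k-\gamma\nabla\mathbf F(x_k)+z_k,\qquad z_{k+1}=Cz_k-\gamma(C-I)\nabla\mathbf F(x_k),\tag{1}$$

on the invariant space $\mathbb R^{N\times d}\times Z_0$, where $Z_0:=\{z:\mathbf 1^\top z=0\}$. With $y_k:=\gamma\nabla\mathbf F(x_k)-z_k$ and $u_k:=\gamma(\nabla\mathbf F(x_{k+1})-\nabla\mathbf F(x_k))$, it becomes

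$$x_{k+1}=Rx_k-y_k,\qquad y_{k+1}=Cy_k+u_k,\qquad \mathbf 1^\top y_k=\gamma\mathbf 1^\top\nabla\mathbf F(x_k).\tag{2}$$

*Theorem 2.3 ([1, Sec. III-B and Thm. 4.3]):* Fix admissible weights and costs satisfying Assumption 2.1. For each $\gamma>0$, system (1) has a unique equilibrium, at which $x_i=\mathrm x_\star$ for all $i$. It is globally exponentially stable for all sufficiently small $\gamma$.

### B. Stepsize Thresholds

We say that (1) *converges* if $x_{i,k}\to\mathrm x_\star$ for all $i$, all $x_0$ and all $z_0\in Z_0$. For given admissible weights, define

$$\gamma_d:=\inf\{\gamma>0:\ \text{(1) fails to converge for some costs on }\mathbb R^d\text{ satisfying Assumptions 2.1, 2.2}\}.$$

Let $\gamma_d^{\rm q}\ge\gamma_d$ be the same quantity for quadratic costs. Let $\hat\gamma_d$ and $\hat\gamma_d^{\rm q}$ be the versions without Assumption 2.2. All four are nonincreasing in $d$, because one can append a decoupled coordinate.

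Let $\mathcal H_d$ be the set of tuples $H=(H_i)$ of symmetric $d\times d$ matrices with $0\preceq H_i\preceq I$. Define $\hat{\mathcal H}_d$ likewise with $-I\preceq H_i\preceq I$. A tuple acts row by row, so $H(x)$ has rows $H_ix_i$. For real or complex vectors $a,w$,

$$w=Ga\ \text{ for some }0\preceq G\preceq I\iff\langle a,w\rangle\text{ is real and }\langle a,w\rangle\ge|w|^2.\tag{3}$$

For the reverse implication with $w\neq0$, take $G=ww^*/\langle a,w\rangle$.

For quadratic costs with Hessians $H_i$, the error dynamics of (1) is linear. Since $z_k$ is determined by $x_k$ and $x_{k+1}$, convergence means that the spectral radius is less than one. Eliminating $z$ shows that $\zeta\ne1$ is an eigenvalue if and only if

$$(\zeta I-C)(\zeta I-R)v+\gamma(\zeta-1)H(v)=0\quad\text{for some }v\in\mathbb C^{N\times d}\setminus\{0\}.\tag{4}$$

Theorem 2.3 and continuity of the spectral radius give the following fact.

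*Lemma 2.4:* If (1) fails to converge for quadratic costs satisfying Assumption 2.1, then (4) holds with $|\zeta|=1$, $\zeta\ne1$, for the same or a smaller positive stepsize.

*Remark 2.5:* If $R=C=R^\top$, then $\gamma^{\rm q}_d$ does not depend on $d$. Pairing (4) with a unit solution $v$ gives a real monic quadratic in $\zeta$ with constant term $|Rv|^2-\gamma\langle v,H(v)\rangle<1$. Hence Lemma 2.4 forces $\zeta=-1$, and then $|(I+R)v|^2\le2\gamma$. Thus $\gamma_d^{\rm q}=(1+\lambda_{\min}(R))^2/2$, attained by $H_i=I$.

## III. From the Line to the Plane

### A. Main Result

Consider the directed ring $1\to2\to3\to1$ with link weights $\delta,\delta,\varepsilon$:

$$R=\begin{bmatrix}1-\varepsilon&0&\varepsilon\\ \delta&1-\delta&0\\0&\delta&1-\delta\end{bmatrix},\qquad C=\begin{bmatrix}1-\delta&0&\varepsilon\\ \delta&1-\delta&0\\0&\delta&1-\varepsilon\end{bmatrix}.\tag{5}$$

Consider also the planar costs $f_i(\mathrm x)=\mathrm x^\top Q_i\mathrm x/32$, where

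$$Q_1=\begin{bmatrix}5&2\\2&1\end{bmatrix},\qquad Q_2=\begin{bmatrix}16&0\\0&1\end{bmatrix},\qquad Q_3=\begin{bmatrix}5&-2\\-2&1\end{bmatrix}.\tag{6}$$

Their Hessians $H_i=Q_i/16$ have spectra in $[1/96,1]$.

*Theorem 3.1:* For every $\delta\in(0,1/100]$ there is $\varepsilon_0>0$ such that the following hold for the weights (5) with $\varepsilon\in(0,\varepsilon_0)$.

(i) For $d=1$, all costs satisfying Assumptions 2.1 and 2.2, and all $\gamma\in(0,2-3\delta]$, the equilibrium of (1) is globally exponentially stable.

(ii) For the costs (6), all $\gamma\ge96\delta$, all $z_0\in Z_0$ and almost all $x_0$, the sequence $x_k$ is unbounded.

In particular, $\gamma_1\ge2-3\delta$ and $\gamma_2^{\rm q}\le96\delta$.

For $\gamma\in[96\delta,2-3\delta]$, the algorithm therefore solves the restriction of (6) to every line, but not (6) itself. Moreover, no analysis valid in all dimensions can certify a stepsize above $96\delta$ for the whole convex class on this ring.

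### B. The Slow Integrator

Put $g_i:=\gamma\nabla f_i$ and change coordinates to

$$p:=z_1+\delta x_1,\qquad q:=z_2+\delta(x_2-x_1),\qquad w:=(x_1,x_2,q,x_3).$$

In terms of the integrator state $\eta=(C-I)x-z$ of [1], we have $p=-\eta_1+\varepsilon x_3$ and $q=-\eta_2$. Using $z_3=-z_1-z_2$, system (1) reads

$$w^+=\Phi(w,p)+\varepsilon\,(1,0,-\delta,0)\,(x_3-x_1),\qquad p^+=p+\varepsilon\psi(w,p),\tag{7}$$

where

$$\Phi(w,p):=\begin{bmatrix}(1-\delta)x_1-g_1(x_1)+p\\(1-2\delta)x_2-g_2(x_2)+2\delta x_1+q\\q+\delta^2(x_1-x_2)\\(1-\delta)x_3-g_3(x_3)+2\delta x_2-p-q\end{bmatrix},$$

$$\psi(w,p):=\delta(x_2+x_3-x_1)-g_3(x_3)-p-q.$$

For convex costs, the maps $G_i(\mathrm x):=\delta\mathrm x+g_i(\mathrm x)$ are invertible. Hence $\Phi(\cdot,p)$ has a unique fixed point $\bar w(p)$, given by

$$\bar x_1=\bar x_2=G_1^{-1}(p),\qquad\bar q=g_2(\bar x_1),\qquad G_3(\bar x_1)-G_3(\bar x_3)=\gamma\nabla f(\bar x_1).\tag{8}$$

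Substitution gives

$$\psi(\bar w(p),p)=-2\delta\varphi(p),\qquad\varphi(p):=\bar x_1-\bar x_3.\tag{9}$$

So $p$ is a slow integrator with static characteristic $\varphi$. For quadratic costs minimized at the origin, $\varphi(p)=\Gamma p$ with

$$\Gamma=(\delta I+\gamma H_3)^{-1}\,\gamma(H_1+H_2+H_3)\,(\delta I+\gamma H_1)^{-1}.\tag{10}$$

This gain is positive if $d=1$, but it can have negative trace if $d=2$.

### C. Proof of Theorem 3.1(i)

Here $c$ denotes constants depending only on $\delta$.

We first show that $\Phi(\cdot,p)$ is a contraction. The difference $\Phi(w,p)-\Phi(w',p)$ equals a block lower triangular matrix times $w-w'$. Its off-diagonal blocks depend only on $\delta$. Its diagonal blocks are

$$1-\delta-h_1,\qquad\begin{bmatrix}1-2\delta-h_2&1\\-\delta^2&1\end{bmatrix},\qquad1-\delta-h_3,$$

where $h_i\in[0,2-3\delta]$ are secant slopes of $g_i$. The scalar blocks have modulus at most $1-\delta$.

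In the coordinates $(a,b)=(x_2,q-\delta^2x_2)$, the middle block acts as

$$a^+=\alpha a+b,\qquad b^+=b-\delta^2(\alpha a+b),\qquad\alpha:=(1-\delta)^2-h_2,$$

and $|\alpha|\le1-\delta$. The form $E:=b^2+\delta^2(1-\delta^2)a^2$ therefore satisfies

$$E^+=(1-\delta^2)b^2+\delta^2\alpha^2a^2\le(1-\delta^2)E.$$

Add the norms of the three blocks with rapidly decreasing weights. This gives a norm $\|\cdot\|$ in which $\Phi(\cdot,p)$ contracts by a factor $\rho<1$. Both the norm and $\rho$ depend only on $\delta$. Consequently, $\bar w$ and $\varphi$ are $c$-Lipschitz.

Let $p_\star:=G_1(\mathrm x_\star)$, and let $\mu$ be the strong convexity modulus of $f$. The secant slopes of $G_i$ lie in $[\delta,2]$, so (8) yields

$$\gamma\mu/4\le\varphi(p)/(p-p_\star)\le c\qquad(p\ne p_\star).\tag{11}$$

Set $e:=w-\bar w(p)$. By (7) and (9),

$$|p^+-p+2\delta\varepsilon\varphi(p)|\le c\varepsilon\|e\|,\qquad\|e^+\|\le\rho\|e\|+c\varepsilon(|\varphi(p)|+\|e\|).$$

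Since $d=1$, the function $\varphi$ has a potential. Define $\ell:=\int_{p_\star}^p\varphi+\|e\|^2$. The integral increases by at most $\varphi(p)(p^+-p)+c|p^+-p|^2$ in one step. Hence

$$\ell^+-\ell\le-(2\delta\varepsilon-c\varepsilon^2)\varphi^2+c\varepsilon|\varphi|\,\|e\|-(1-\rho^2-c\varepsilon)\|e\|^2.$$

By Young's inequality, for $\varepsilon$ below a bound depending only on $\delta$,

$$\ell^+-\ell\le-\delta\varepsilon\varphi^2-\tfrac12(1-\rho^2)\|e\|^2.$$

By (11), both $\ell$ and $\varphi^2+\|e\|^2$ are equivalent to the squared distance from the equilibrium. Exponential stability follows. Only the rate and its prefactor depend on $\gamma\mu$, while the bound on $\varepsilon$ does not. □

### D. Proof of Theorem 3.1(ii)

Let $M$ be the $10\times10$ matrix of (7) for the costs (6). We show that its spectral radius exceeds one.

If $\gamma\ge16$, this follows from

$$\operatorname{tr}M=2\operatorname{tr}R+2\operatorname{tr}C-2-29\gamma/16<-10.$$

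Now let $\gamma\in[96\delta,16]$ and $t:=16\delta/\gamma\le1/6$. We have $\sum_iQ_i=\operatorname{diag}(26,3)$. By (10), $\operatorname{tr}\Gamma$ is a positive multiple of

$$\operatorname{tr}\big[\operatorname{diag}(26,3)\operatorname{adj}(tI+Q_1)\operatorname{adj}(tI+Q_3)\big]=29t^2+82t-15\le-\tfrac{19}{36}.$$

Thus $\Gamma$ has an eigenvalue with negative real part.

The two rows of $(1+\varepsilon s)I-M$ associated with $p$ are divisible by $\varepsilon$. Hence $\varepsilon^{-2}\det((1+\varepsilon s)I-M)$ is a polynomial in $(s,\varepsilon,\gamma)$. By a Schur complement and (9), its value at $\varepsilon=0$ is

$$\det(I-\partial_w\Phi)\,\det(sI+2\delta\Gamma).$$

The first factor is nonzero because the fixed point (8) is unique. The second has a root with $\operatorname{Re}s>0$. By Rouché's theorem and compactness of $[96\delta,16]$, such a root persists for all small $\varepsilon$, uniformly in $\gamma$. Then $\zeta=1+\varepsilon s$ is an eigenvalue of $M$ with $|\zeta|>1$.

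In either case, take a left eigenvector for an eigenvalue outside the unit circle, viewed as a functional of $(x,z)$. It depends on $x$, since otherwise that eigenvalue would belong to $C$. So, for each $z_0$ and almost every $x_0$, the functional is nonzero and grows exponentially. As $z_k$ is linear in $(x_k,x_{k+1})$, the sequence $x_k$ is unbounded. □

## IV. From Dimension $d$ to Dimension $d+1$

### A. Main Results

The collapse can be placed at any dimension.

*Theorem 4.1:* For every $d\ge1$ and $K>1$, there are a number of agents, admissible weights and a stepsize $\gamma>0$ such that $\gamma^{\rm q}_{d+1}\le\gamma$ and $\gamma_d\ge K\gamma$.

A strict drop needs only quadratically many agents and occurs with balanced weights.

*Theorem 4.2:* For every $D\ge3$, there are doubly stochastic admissible weights on $N=4D(D-1)$ agents such that, for all $d<D$,

$$\gamma_d>\Big(1+\frac1{56}\Big(\frac1d-\frac1D\Big)\Big)\gamma_D^{\rm q}.$$

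The same inequality holds for $\hat\gamma_d$ and $\hat\gamma_D^{\rm q}$.

For convex quadratics, this number of agents has the optimal order.

*Theorem 4.3:* For all admissible weights on $N$ agents, $\gamma_d^{\rm q}$ is constant for $d\ge2\lfloor\sqrt{2N+1}\rfloor$.

The last two theorems immediately give the following.

*Corollary 4.4:* Let $d_\star(N)$ be the least dimension from which $\gamma_d^{\rm q}$ is constant, for all admissible weights on at most $N$ agents. For $N\ge24$,

$$\big\lfloor(1+\sqrt{N+1})/2\big\rfloor\le d_\star(N)\le2\lfloor\sqrt{2N+1}\rfloor.$$

The proofs of Theorems 4.1 and 4.2 use two lemmas. The first provides an inequality that detects the dimension. The second embeds a differential inclusion in the algorithm.

### B. An Inequality That Detects the Dimension

Fix $D\ge2$. Let $\mathcal I_D$ be the set of the $4D(D-1)$ ordered pairs $(\alpha,\beta)$ of orthogonal vectors from $\{\pm e_1,\dots,\pm e_D\}$. Let $U_D$ and $B_D$ have rows $\alpha^\top/(2\sqrt{D-1})$ and $\beta^\top/(2\sqrt{D-1})$, indexed by $\mathcal I_D$. Set $V_D:=U_D-B_D$. Then

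$$U_D^\top U_D=B_D^\top B_D=V_D^\top U_D=I,\qquad V_D^\top V_D=2I.$$

Define

$$m:=\frac{1+\sqrt2}2,\qquad\hat m:=\sqrt2,\qquad\nu_d:=\frac{D-d}{28(D-1)(d+1)}.$$

*Lemma 4.5:* (i) If $d<D$, $Y\in\mathbb R^{D\times d}$ and $H\in\mathcal H_d$, then

$$\langle V_DY,H(U_DY)\rangle\le(1-\nu_d)\,m\,|Y|^2.$$

The same holds for $\hat{\mathcal H}_d$ with $\hat m$ in place of $m$.

(ii) There is a tuple $H\in\mathcal H_D$ of orthogonal projectors with $\sum_iH_i\succ0$ and $V_D^\top H(U_D)=mI$. If $D\ge3$, there is $H\in\hat{\mathcal H}_D$ with $\sum_iH_i\succ0$ and $V_D^\top H(U_D)=\hat mI$.

*Proof:* (i) Let $|Y|=1$, and write the rows of $Y$ as $Y_a=r_a\omega_a$ with $r_a\ge0$ and unit vectors $\omega_a\in\mathbb R^d$. Sums over $a\ne b$ run over ordered pairs. Completing squares gives

$$S:=\sum_i|(U_DY)_i|\,|(V_DY)_i|=\frac1{2(D-1)}\sum_{a\ne b,\pm}r_a|Y_a\pm Y_b|=\sqrt2-\frac{\Delta}{4\sqrt2(D-1)},$$

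where $\Delta:=\sum_{a\ne b,\pm}(|Y_a\pm Y_b|-\sqrt2r_a)^2$.

Since $(|Y_a\pm Y_b|+\sqrt2r_a)^2\le8(r_a^2+r_b^2)$, we have $\Delta\ge T/4$, where

$$T:=\sum_{a\ne b}\frac{(r_a^2-r_b^2)^2+4\langle Y_a,Y_b\rangle^2}{r_a^2+r_b^2}$$

and $0/0:=0$. Put $\sigma:=\sum_ar_a$. Each summand of $T$ is at least $(r_a-r_b)^2$, so $T\ge2(D-\sigma^2)$.

Each summand is also at least $(r_a^2+r_b^2)\langle\omega_a,\omega_b\rangle^2\ge2r_ar_b\langle\omega_a,\omega_b\rangle^2$. The $d\times d$ matrix $\Omega:=\sum_ar_a\omega_a\omega_a^\top$ has trace $\sigma$. As in [21], this gives

$$T\ge2(\operatorname{tr}\Omega^2-1)\ge2(\sigma^2/d-1).$$

Combining the two bounds yields $(d+1)T\ge2(D-d)$, and therefore

$$S\le\sqrt2-\frac{D-d}{8\sqrt2(D-1)(d+1)}.$$

The inner product in (i) is at most $S$ for $H\in\hat{\mathcal H}_d$. For $H\in\mathcal H_d$ it is at most $(1+S)/2$, because $2H_i-I$ is a contraction. Both claims follow from $16+8\sqrt2<28$.

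(ii) For $i=(\alpha,\beta)$, let $H_i$ project onto the bisector of the unit vectors $\alpha$ and $(\alpha-\beta)/\sqrt2$. Then $H(U_D)=(U_D+V_D/\sqrt2)/2$, and the mean of the $H_i$ is $I/D$.

For the second claim, let $H_i$ be the Householder reflection exchanging those two vectors. Then $H(U_D)=V_D/\sqrt2$, and the mean of the $H_i$ is $(1-2/D)I$. □

### C. Networks With a Resonance at $-1$

Let $R_0$ be row stochastic, $C_0$ column stochastic, and $\Lambda$ diagonal with positive entries. Assume the following.

**C1.** For some vector $\pi$ and some $\theta>0$, we have $C_0^k\to\pi\mathbf 1^\top$ and $R_0\pi=\theta\mathbf 1$.

**C2.** The eigenvalues of $R_0$ on the unit circle are $\pm1$. Its spectral projector at $-1$ is $UW^\top$, with $U,W\in\mathbb R^{N\times n}$ and $W^\top U=I$. Moreover, $W^\top\Lambda=AW^\top$ for some matrix $A$.

Both eigenvalues $\pm1$ are semisimple, since $R_0$ is power bounded. With $J:=\mathbf 1\mathbf 1^\top/N$, put

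$$R:=R_0+\delta\Lambda(J-R_0),\qquad C:=C_0+\delta(J-C_0),\qquad V^\top:=W^\top(I+C_0)^{-1}.\tag{12}$$

For small $\delta>0$ these weights are positive, hence admissible. For $g>0$, consider the linear maps

$$\mathcal M_HY:=-AY+gV^\top H(UY),\qquad Y\in\mathbb R^{n\times d}.\tag{13}$$

Call a compact family of linear maps *stable* if, for some norm and some $a>0$, all its members satisfy $\|e^{t\mathcal M}\|\le e^{-at}$ for $t\ge0$. This holds whenever the associated differential inclusion is uniformly exponentially stable. Indeed, one can take as norm the supremum of $e^{at}|Y(t)|$ over all times and solutions, cf. [22]. Stability survives small perturbations of the family, because logarithmic norms are subadditive.

*Lemma 4.6:* Under C1 and C2, the following hold for all sufficiently small $\delta$.

(i) If $\{\mathcal M_H:H\in\mathcal H_d\}$ is stable, then $\gamma_d\ge g\delta/2$.

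(ii) If $\mathcal M_H$ has an eigenvalue with positive real part for some $H\in\mathcal H_d$ with $\sum_iH_i\succ0$, then $\gamma_d^{\rm q}\le g\delta/2$.

Both statements also hold with hats.

*Proof:* (i) Fix costs in the class, a stepsize $\gamma\le g\delta/2$ and a solution of (2). For a sequence $v$, write $\|v\|_T^2:=\sum_{k=0}^T|v_k|^2$. The constants $c$, and those in $O(\cdot)$, are independent of $\delta$, $\gamma$, $T$, the costs and the solution. The constants $b$ may depend on everything except $T$.

*Step 1: The tracker and the consensus error.* Let $\pi_R$ be the stationary distribution of $R$, and define

$$\sigma:=\mathbf 1^\top y,\qquad y':=y-\pi\sigma,\qquad\bar x:=\pi_R^\top x,\qquad x':=x-\mathbf 1\bar x.$$

Then $y'_{k+1}=Cy'_k+(C-I)\pi\sigma_k+(I-\pi\mathbf 1^\top)u_k$. Here $(C-I)\pi=O(\delta)$, and $C=(1-\delta)C_0$ on vectors with zero sum. By C1,

$$\|y'\|_T\le c\|u\|_T+c\delta\|\sigma\|_T+b.\tag{14}$$

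All entries of $R$ are at least $\delta/c$, so $\sum_{j\ge0}|(I-\mathbf 1\pi_R^\top)R^j|\le c/\delta$. Since $R\pi=\theta\mathbf 1+O(\delta)$, it follows that $\sum_{j\ge0}|(I-\mathbf 1\pi_R^\top)R^j\pi|\le c$. Thus

$$\|x'\|_T\le c\|\sigma\|_T+c\delta^{-1}\|y'\|_T+b.\tag{15}$$

Moreover, $\pi_R^\top\pi=\pi_R^\top R\pi=\theta+O(\delta)$. Hence (2) gives

$$\bar x_{k+1}-\bar x_k=-(\theta+O(\delta))\sigma_k+O(|y'_k|),\qquad\gamma\nabla f(\bar x_k)=\sigma_k+O(\delta|x_k'|).$$

For small $\delta$, the descent lemma and Young's inequality yield

$$\gamma f(\bar x_{k+1})-\gamma f(\bar x_k)\le-\tfrac\theta2|\sigma_k|^2+c|y_k'|^2+c\delta^2|x_k'|^2.$$

Since $f$ is bounded below, summation gives $\|\sigma\|_T\le c\|y'\|_T+c\delta\|x'\|_T+b$. Combining this with (14) and (15), for small $\delta$,

$$\|y\|_T+\delta\|x'\|_T\le c\|u\|_T+b.\tag{16}$$

*Step 2: The resonant mode.* Write $x_{k+1}=R_0x_k+e_k$, where $e_k:=(R-R_0)x_k'-y_k$. By (16), $\|e\|_T\le c\|u\|_T+b$. The same bound then holds for the component of $x$ in the stable spectral subspace of $R_0$. The component at the eigenvalue $1$ is annihilated by $R_0-I$. Hence, with $Y_k:=W^\top x_k+V^\top y_k$,

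$$x_{k+1}-x_k=-2UY_k+r_k,\qquad\|r\|_T\le c\|u\|_T+b.\tag{17}$$

By cocoercivity of the gradients and (3), $u_k=\gamma H^k(x_{k+1}-x_k)$ for some $H^k\in\mathcal H_d$. Without Assumption 2.2, this holds with scaled reflections $H^k\in\hat{\mathcal H}_d$. In both cases, (17) gives, for small $\delta$,

$$\|u\|_T\le c\delta\|Y\|_T+b.\tag{18}$$

We have $W^\top\mathbf 1=0$, so $W^\top R=-(I-\delta A)W^\top$. Also $V^\top C-W^\top=-V^\top+O(\delta)$. Therefore

$$Y_{k+1}=-(I-\delta A)Y_k+V^\top u_k+O(\delta|y_k|)=-(I+\delta\mathcal M_{\tilde H^k})Y_k+\tilde e_k.$$

Here $\tilde H^k:=2\gamma H^k/(g\delta)$ lies in the same set as $H^k$. By (16)–(18), $\|\tilde e\|_T\le c\delta^2\|Y\|_T+b$.

*Step 3: Conclusion.* In the norm provided by stability,

$$\|I+\delta\mathcal M_H\|\le e^{-a\delta}+O(\delta^2)\le1-a\delta/2.$$

Thus $\|Y\|_T\le c\delta^{-1}\|\tilde e\|_T+b\le c\delta\|Y\|_T+b$, and $Y$ is square summable when $\delta$ is small. By (18) and (16), so are $u$, $y$ and $x'$. Hence $x_k'\to0$ and $\nabla f(\bar x_k)\to0$. Strong convexity gives convergence.

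(ii) Take quadratic costs with Hessians $H_i$, and $\gamma=g\delta/2$. System (2) becomes

$$x^+=Rx-y,\qquad y^+=Cy+\gamma H((R-I)x-y),$$

which is polynomial in $\delta$. At $\delta=0$, the eigenvalue $-1$ is semisimple. Its eigenvectors are the pairs $(UY,0)$, and the dual coordinates are $W^\top x+V^\top y$.

The derivative of the system matrix with respect to $\delta$, compressed to this eigenspace, is $-\mathcal M_H$. By first-order perturbation of semisimple eigenvalues [23, Ch. II], each eigenvalue $s$ of $\mathcal M_H$ yields an eigenvalue $-1-\delta s+o(\delta)$. If $\operatorname{Re}s>0$, this eigenvalue lies outside the unit circle and satisfies (4). □

### D. Proof of Theorem 4.1

Let $D=d+1$, and choose $g_\star$ with $(1-\nu_d)mg_\star<1<mg_\star$. We first amplify the small gap of Lemma 4.5 by closing a fast negative feedback around each $H_i$. For $\kappa,\tau>0$, consider

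$$\dot Y=-Y+g_\star V_D^\top w,\qquad\tau\dot P=-P+w,\qquad w=\kappa H(U_DY-P).\tag{19}$$

*Step 1: Instability in dimension $D$.* Take the projectors of Lemma 4.5(ii), and fix $\kappa_0$ with $mg_\star\kappa_0/(1+\kappa_0)>1$. For $s\ge0$, set

$$h(s):=\big(\kappa_0^{-1}+(1+\tau s)^{-1}\big)^{-1}.$$

The choice $Y=I$, $w=h(s)H(U_D)$, $P=w/(1+\tau s)$ is an eigenvector of (19) with $\kappa=\kappa_0$ and eigenvalue $s$, provided that $s+1=mg_\star h(s)$. The right side exceeds $1$ at $s=0$ and is bounded. So a positive eigenvalue exists for every $\tau$.

*Step 2: Stability in dimension $d$.* Let $\kappa=K\kappa_0$, and let $H(t)\in\mathcal H_d$ be an arbitrary measurable signal. Put

$$E:=|Y|^2+\tau|P|^2,\qquad\rho_0:=e^{-2(1-(1-\nu_d)mg_\star)},$$

and fix $\rho\in(\rho_0,1)$. We claim that, for some $\tau>0$, all solutions satisfy $E(1)\le\rho E(0)$. This implies uniform exponential stability.

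Suppose not. Then there are $\tau\to0$ and solutions with $E(0)=1$ and $E(1)>\rho$. Write $a:=U_DY$. By (3),

$$\frac\tau2\frac{\mathrm d}{\mathrm dt}|P_i|^2+|P_i|^2=\langle w_i,P_i\rangle\le\langle w_i,a_i\rangle-\frac{|w_i|^2}\kappa.\tag{20}$$

Young's inequality gives $\dot E/2+|P|^2+|w|^2/(4\kappa)\le c|Y|^2$, with $c$ independent of $\tau$. Hence $Y$ is uniformly bounded on $[0,1]$, and $P$, $w$, $\dot Y$ are bounded in $L^2(0,1)$. The right side of (20) is at most $\kappa|a_i|^2/4$, so

$$\tau|P(1)|^2\le e^{-2/\tau}+c\tau\to0.$$

Along a subsequence, $Y$ converges uniformly and $w$ converges weakly to some $\bar w$. Since $P-w=-\tau\dot P$ tends to zero in distributions, $P$ also converges weakly to $\bar w$.

Integrate (20) against a nonnegative test function supported in $(0,1)$. The derivative term tends to zero after integration by parts. Weak lower semicontinuity then gives $|\bar w_i|^2\le\langle\bar w_i,a_i\rangle$ almost everywhere, with $a$ now computed from the limit $Y$.

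The limit satisfies $\dot Y=-Y+g_\star V_D^\top\bar w$. By (3) and Lemma 4.5(i), $\langle V_DY,\bar w\rangle\le(1-\nu_d)m|Y|^2$. Thus $|Y(1)|^2\le\rho_0$, whereas $E(1)>\rho$ forces $|Y(1)|^2\ge\rho$. This proves the claim. Fix such a $\tau$.

*Step 3: The network.* Let $n:=D+|\mathcal I_D|$. Stacking $Y$ and $P$ into $Z$, system (19) reads $\dot Z=-AZ+\kappa\tilde V^\top H(\tilde UZ)$, where

$$A:=\operatorname{diag}(I,\tau^{-1}I),\qquad\tilde U:=[\,U_D\ \ {-I}\,],\qquad\tilde V:=[\,g_\star V_D\ \ \tau^{-1}I\,].$$

Choose $\omega>0$ such that all entries of $\omega\tilde U$ and $\omega\tilde V$ lie in $[-1,1]$. Take $2n$ *core* agents $(j,\pm)$, $j=1,\dots,n$, and $l$ *workers* of each type $i\in\mathcal I_D$. The nonzero weights are as follows.

- In $R_0$, row $(j,\pm)$ has a one in column $(j,\mp)$. The row of a worker of type $i$ has $(1\mp\omega\tilde U_{ij})/(2n)$ in column $(j,\pm)$.
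- In $C_0$, each core column is uniform on the core. The column of a worker of type $i$ has $(1\mp\omega\tilde V_{ij})/(2n)$ in row $(j,\pm)$.

Let $\Lambda$ equal $A_{jj}$ at $(j,\pm)$ and $1$ at the workers.

With $\pi$ uniform on the core, $C_0^2=\pi\mathbf 1^\top$ and $R_0\pi=\mathbf 1/(2n)$, so C1 holds. The eigenvalues of $R_0$ are $\pm1$ and $0$. Condition C2 holds, and $V^\top=W^\top(I-C_0)$, with the following rows:

| Agent | $U$ | $W$ | $V$ |
|---|---|---|---|
| core $(j,\pm)$ | $\pm e_j^\top$ | $\pm e_j^\top/2$ | $\pm e_j^\top/2$ |
| worker of type $i$ | $\omega\tilde U_i/n$ | $0$ | $\omega\tilde V_i/(2n)$ |

Take $g=g(\kappa):=2n^2\kappa/(l\omega^2)$ in (13). The workers then reproduce (19), with $H_i$ equal to the mean of the matrices of the workers of type $i$. The core adds a perturbation of norm at most $g(\kappa)=O(1/l)$.

For large $l$, Step 2 therefore shows that the family (13) is stable in dimension $d$ with $g=Kg(\kappa_0)$. Step 1, with zero costs on the core, gives instability in dimension $D$ with $g=g(\kappa_0)$. Lemma 4.6 proves the theorem with $\gamma=g(\kappa_0)\delta/2$. □

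### E. Proof of Theorem 4.2

Index the agents by $\mathcal I_D$, take $\Lambda=I$, and define

$$(R_0x)_{(\alpha,\beta)}:=\frac1{2(D-1)}\sum_{\beta'\perp\alpha}x_{(-\alpha,\beta')},\qquad(C_0x)_{(\alpha,\beta)}:=\frac1{2(D-1)}\sum_{\alpha'\perp\alpha}x_{(\alpha',\alpha)}.$$

Both matrices are doubly stochastic, and hence so are the weights (12).

The matrix $C_0$ describes a walk on the directed edges of the orthogonality graph of $\{\pm e_a\}$. For $D\ge3$, this graph is connected and contains a triangle. So $C_0$ is primitive, and C1 holds with $\pi=\mathbf 1/N$.

The matrix $R_0$ is symmetric. It equals $1$ on even functions of $\alpha$, $-1$ on odd functions of $\alpha$, and $0$ on the orthogonal complement of these two spaces. So C2 holds with $U=W=U_D$ and $A=I$. Since $U_D^\top C_0=B_D^\top$ and $B_D^\top C_0=0$, we have $V=V_D$.

By Lemma 4.5(i), the family (13) is stable in dimension $d<D$, in the Frobenius norm, whenever $g(1-\nu_d)m<1$. By Lemma 4.5(ii), in dimension $D$ it contains a map with eigenvalue $gm-1$, whose tuple has positive definite sum. Lemma 4.6 gives

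$$\liminf_{\delta\to0}\frac{2\gamma_d}\delta\ge\frac1{(1-\nu_d)m},\qquad\limsup_{\delta\to0}\frac{2\gamma_D^{\rm q}}\delta\le\frac1m.$$

The same bounds hold with hats. Finally,

$$\frac1{1-\nu_d}>1+\nu_d\ge1+\frac1{56}\Big(\frac1d-\frac1D\Big),$$

so every sufficiently small $\delta$ works for all $d<D$. □

### F. Proof of Theorem 4.3

Suppose that convex quadratic costs cause failure in some dimension. By Lemma 2.4, after possibly decreasing $\gamma$, equation (4) holds with $|\zeta|=1$ and $\zeta\ne1$. It suffices to reproduce this equation in a dimension at most $2\lfloor\sqrt{2N+1}\rfloor$.

Put $T:=(\zeta I-C)(\zeta I-R)/(\gamma(1-\zeta))$, so that $w:=Tv$ equals $H(v)$. Consider the $2N+1$ real numbers

$$\operatorname{Im}\langle v_i,w_i\rangle=0,\qquad\operatorname{Re}\langle v_i,w_i\rangle-|w_i|^2\ge0\quad(i=1,\dots,N),\qquad|v|^2>0.\tag{21}$$

They are real linear functions of $vv^*$. Among all $v\in\mathbb C^{N\times r}$ giving the same values, choose one with $r$ minimal.

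If $r^2>2N+1$, there is a nonzero Hermitian matrix $X$ such that all these functions vanish at $vXv^*$. Scale $X$ so that its least eigenvalue is $-1$. Then $I+X=GG^*$ with $G\in\mathbb C^{r\times(r-1)}$, and $vG$ contradicts minimality. This is the rank reduction of [19], [20], and it shows that $r^2\le2N+1$.

By (3) and (21), there are Hermitian $r\times r$ matrices $0\preceq H_i'\preceq I$ with $Tv=H'(v)$. Since $T$ is invertible, the rows of $v$ have no component in the common kernel of the $H_i'$. Removing that kernel, we may assume $\sum_iH_i'\succ0$.

The real symmetric matrices

$$\begin{bmatrix}\operatorname{Re}H_i'&-\operatorname{Im}H_i'\\ \operatorname{Im}H_i'&\operatorname{Re}H_i'\end{bmatrix}$$

are simultaneously unitarily similar to $\operatorname{diag}(H_i',\overline{H_i'})$. They thus define costs satisfying Assumptions 2.1 and 2.2, in dimension at most $2r$, for which (4) holds with the same $\zeta$ and $\gamma$. □

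## V. Conclusions

The stability theorem of [1] holds in every dimension, but its best stepsize threshold cannot in general be found in a fixed one. For convex local costs, one extra coordinate can reduce the threshold by any factor, and three agents suffice for the step from the line to the plane. For convex quadratics, the dimension that captures the worst case on every network of at most $N$ agents is of order $\sqrt N$.

Our unbounded gaps use convex local costs and weights that are not doubly stochastic. For doubly stochastic weights, and for the larger class of Assumption 2.1 alone, we proved only the bounded gap of Theorem 4.2. Whether those gaps can be unbounded, and whether $\gamma_d$ is eventually constant for nonquadratic costs, remain open.
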